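# The exact threshold for class fusion in covariance-enhanced discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Summary

In Gaussian discriminant analysis, a variable may separate some pairs of classes and not others. We determine, with the sharp constant, how large the nonzero mean differences must be for this pattern to be recovered in the worst case. The result holds for a fixed number of classes of comparable sizes, a diverging number of variables, and every sequence of covariance matrices with eigenvalues bounded away from zero and infinity. Above the threshold, a combinatorial rule recovers the pattern without knowing how many variables have unequal means, provided that the precision matrix can be estimated consistently in operator norm. Below it, every rule fails even when the covariance is known, as long as the permitted number of such variables exceeds a constant. Rates for estimation and multiclass misclassification follow.

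*Some key words:* Correlation; Exact recovery; Linear discriminant analysis; Minimax threshold; Pairwise fusion.

## 1. Introduction

When thousands of genes are measured in several diagnostic groups, one wants to know which groups each gene tells apart. Guo (2010) approached this question by penalizing pairwise differences of class means. Xu et al. (2015) combined that penalty with a sparse precision matrix. Their model selection result, Theorem 2(ii), states that all equalities among the class means are identified with probability tending to one. With $n$ observations on $p$ variables, it has two limitations: (a) it requires $p=o(n)$ and a sparse precision matrix; and (b) their Condition 3 makes the smallest nonzero mean difference diverge. Even the last inequality of that condition alone requires differences of order at least $(p\log p/n)^{1/2}$.

Concerning (a), much is now known when $p>n$. Kolar & Liu (2015) and Gaynanova & Kolar (2015) obtained optimal orders for selecting the variables in the discriminant directions. Cai & Zhang (2019) and Bing et al. (2026) studied the excess misclassification rate, and Moryoussef & Kipnis (2026) found phase transitions for classification with many classes. These results do not concern the partition of the classes at each variable. Stokell et al. (2021) recovered such partitions in categorical regression, under separation conditions optimal up to constants.

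Concerning (b), sharp constants are known for recovering the support of one vector, which corresponds to two classes. With independent noise and $s$ signals, the threshold is asymptotically $(2\log p)^{1/2}+(2\log s)^{1/2}$ standard errors (Genovese et al., 2012; Butucea et al., 2018). Gao & Stoev (2020) showed that this remains the threshold for coordinatewise thresholding under broad dependence. Other rules can profit from correlation, as Hall & Jin (2010) showed for detection. The closest results are those of Ji & Jin (2012), Jin et al. (2014) and Ke et al. (2014). They give optimal Hamming error exponents in regression when the signals are placed at random and the Gram matrix is known and sparse or sparsifiable.

In this paper we find the minimax threshold for exact recovery under only the eigenvalue and class size conditions of Xu et al. (2015). The formula covers any fixed number of classes, arbitrarily placed signals, and dense or heterogeneous covariance matrices. It is attained whenever the precision matrix can be estimated consistently in operator norm. This includes every problem with $p=o(n)$, with no sparsity assumption, and sparse problems in which $\log p$ grows as a power of $n$. To our knowledge, the threshold is new even for two classes with a known general covariance. We attain it with a new rule, and make no claim for the $l_1$-penalized estimator.

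Two kinds of mistake determine the threshold. First, a small isolated group of signals can be confused with noise. There are many places where this can happen, but the surrounding variables help to remove the noise. Second, two class means can be wrongly merged or split at a variable whose neighbours also carry signal. There are fewer such places, but the neighbours have unknown means and cannot help. The main work is to show that no combination of many weakly interacting mistakes is harder to avoid than these two.

## 2. Methodology

### 2·1. Model and notation

We observe $n_k$ independent vectors from $N_p(\mu_k^*,\Sigma^*)$ in class $k$ $(k=1,\ldots,K)$, where $K\ge2$ is fixed, $n_1\le\cdots\le n_K$ and $n=\sum_kn_k$. Let $\Omega^*=(\Sigma^*)^{-1}$. The fusion pattern of $\mu=(\mu_1,\ldots,\mu_K)$ is
$$\mathcal B(\mu)=\{(k,l,j):k<l,\ \mu_{kj}=\mu_{lj}\}.$$
Variable $j$ is active if $\mu_{1j},\ldots,\mu_{Kj}$ are not all equal. Let $s(\mu)$ be the number of active variables, and let $\mathrm{gap}(\mu)$ be the smallest nonzero $|\mu_{kj}-\mu_{lj}|$. Conditions on the gap are vacuous if $s(\mu)=0$.

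We write $|\cdot|$ for Euclidean norm or cardinality. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms.

### 2·2. The threshold

For a positive-definite $\Omega$ and $j\in T\subset\{1,\ldots,p\}$, define
$$\tau_j^{-2}=\min\{w^{\rm T}\Omega w: w_j\ne0,\ |w_i|\ge1\text{ whenever }w_i\ne0\},$$
$$\sigma_j(T)^{-2}=\min\{w^{\rm T}\Omega w:w_j=1,\ w_i=0\text{ for }i\notin T\}.$$
Thus $\sigma_j(T)^2=\{(\Omega_{TT})^{-1}\}_{jj}$ is the conditional variance of variable $j$ given the variables outside $T$. Let $\tau_{(m)}$ and $\sigma_{(m)}(T)$ be the $m$th largest of these values over $j$. Put
$$z_m=(2\log m)^{1/2},\qquad \nu_1^2=\frac1{n_1}+\frac1{n-n_1},\qquad\nu_2^2=\frac1{n_1}+\frac1{n_2}.$$
For $1\le s\le p$, the threshold is
$$\alpha(s,\Omega)=\max\Big\{\nu_1\max_{m\le p}\tau_{(m)}(z_m+z_{m\wedge s}),\ \ 2\nu_2\max_{|T|\le s}\ \max_{m\le|T|}\sigma_{(m)}(T)z_m\Big\}.\tag{1}$$
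Its two terms correspond to the two mistakes described in §1.

### 2·3. Covariance-enhanced class fusion

Let $L=\log p$ and $\zeta_m=z_m/L^{1/2}$. Choose a $(K-1)\times K$ matrix $O$ whose rows are orthonormal and orthogonal to $(n_1^{1/2},\ldots,n_K^{1/2})$. Represent $\mu$ by its contrasts
$$\theta=(\theta_1,\ldots,\theta_p),\qquad\theta_j=L^{-1/2}O(n_1^{1/2}\mu_{1j},\ldots,n_K^{1/2}\mu_{Kj})^{\rm T}.$$
These determine its pattern and gap. Let $\tilde\theta$ be the contrasts of the sample class means. For a set $D$ of variables, $\theta_D$ is obtained by setting the blocks outside $D$ to zero.

Given an estimator $\hat\Omega$, define $\langle u,v\rangle=\sum_{i,j}\hat\Omega_{ij}u_i^{\rm T}v_j$ and $\|u\|^2=\langle u,u\rangle$. Then
$$\|\theta\|^2=(nL)^{-1}\sum_{k<l}n_kn_l(\mu_k-\mu_l)^{\rm T}\hat\Omega(\mu_k-\mu_l).\tag{2}$$
Let $P_M$ denote orthogonal projection onto a subspace $M$ in this inner product. The equalities in a pattern define a subspace $M=M_1\times\cdots\times M_p$, with $M_j=\{0\}$ at inactive variables.

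Compute the $\tau_j$ from $\hat\Omega$, and let $r(j)$ be the rank of $\tau_j$ in decreasing order, with ties broken by index. Write $r(D)=\min_{j\in D}r(j)$. The rule uses a tolerance $\varepsilon\in(0,1)$ and a large integer $t$.

*Step* 1. Take as candidates the contrasts of all $\mu$ with $\mathrm{gap}(\mu)\ge(1+\varepsilon)\alpha\{s(\mu),\hat\Omega\}$.

*Step* 2. For a candidate with active set $S$ and subspace $M$, join $i,j\in S$ if $|\hat\Omega_{ij}|>t^{-4}$. Call a connected component $D$ detached if $|D|\le t$ and $\|\hat\Omega_{D,S\setminus D}\|_{\rm F}\le1/t$. Retain the candidate if every detached component satisfies
$$\|(P_M\tilde\theta)_D\|>\zeta_{r(D)}+t^{-1/2}.\tag{3}$$

*Step* 3. For retained candidates $\theta,\theta'$ with different patterns, let $J$ be the set of variables at which their partitions of the classes differ. Let $N$ consist of the elements of either pattern's subspace that vanish on $J$. Say that $\theta$ beats $\theta'$ if
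$$\|(I-P_N)(\tilde\theta-\theta)\|<\|(I-P_N)(\tilde\theta-\theta')\|.\tag{4}$$
Let $\hat{\mathcal B}$ be the pattern of a retained candidate that beats all retained candidates with other patterns.

At most one pattern can win. If none does, or if $\hat\Omega$ is not positive definite, fuse all classes. Step 2 is related to the cleaning stage of Ji & Jin (2012), and Step 3 follows the principle of estimation by pairwise tests (Birgé, 2006).

## 3. Asymptotic properties

Let $p=p_n\to\infty$. We use the following conditions.

*Condition* 1. The eigenvalues of $\Sigma^*$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

*Condition* 2. The ratio $n_1/n$ is bounded away from zero.

*Condition* 3. The symmetric matrix $\hat\Omega$ depends on the data only through the within-class residuals, and $\|\hat\Omega-\Omega^*\|\to0$ in probability.

The first two conditions are those of Xu et al. (2015). They imply that $\alpha(s,\Omega^*)\asymp(\log p/n)^{1/2}$ uniformly in $s$. Section 4 gives estimators satisfying the third.

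**Theorem 1.** *Assume Conditions 1–3 and fix $\varepsilon\in(0,1)$. There is a $t_0$, depending only on $\varepsilon$, $K$ and the constants in Conditions 1 and 2, such that for each fixed $t\ge t_0$,*
$$\mathrm{pr}\{\hat{\mathcal B}=\mathcal B(\mu^*)\}\to1$$
*uniformly over all $\mu^*$ with $\mathrm{gap}(\mu^*)\ge(1+2\varepsilon)\alpha\{s(\mu^*),\Omega^*\}$.*

**Theorem 2.** *Assume Conditions 1 and 2, fix $\varepsilon\in(0,1)$, and let $\kappa_2/\kappa_1\le s=s_n\le p$. For every rule $\tilde{\mathcal B}$, which may use $\Omega^*$, $s$ and $\varepsilon$,*
$$\inf_{\mu^*}\mathrm{pr}\{\tilde{\mathcal B}=\mathcal B(\mu^*)\}\to0,$$
*where the infimum is over $s(\mu^*)\le s$ and $\mathrm{gap}(\mu^*)\ge(1-\varepsilon)\alpha(s,\Omega^*)$.*

Thus (1) is the exact threshold. To first order, nothing is lost by not knowing $s$ or, under Condition 3, the covariance. Theorem 1 does not restrict the number of active variables.

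We next consider estimation and classification. Let $\hat\mu_{kj}$ be the sample mean of variable $j$ pooled over the classes that $\hat{\mathcal B}$ fuses with $k$. Let $R_n$ be the conditional misclassification rate of the linear discriminant rule with parameters $n_k/n$, $\hat\mu$ and $\hat\Omega$. Write $R_{\rm OPT}$ for the Bayes rate under class probabilities $\omega_k^*$, and $\Delta_n$ for the smallest Mahalanobis distance between two classes.

**Theorem 3.** *Under the assumptions of Theorem 1, including its gap condition, and with $s=s(\mu^*)$:*

(i) *$|\hat\mu-\mu^*|^2=O_{\rm p}(p/n)$, and $|\hat\mu_k-\hat\mu_l-\mu_k^*+\mu_l^*|^2=O_{\rm p}(s/n)$ for all $k,l$;*

(ii) *if also $\omega_k^*=n_k/n+O(n^{-1/2})$, $\|\hat\Omega-\Omega^*\|^2=O_{\rm p}(\rho_n)$, $\Delta_n$ is bounded away from zero and $\Delta_n^2(\rho_n+s/n)\to0$, then*
$$R_n/R_{\rm OPT}-1=O_{\rm p}\{\Delta_n^2(\rho_n+s/n)\}.$$

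*Remark* 1. Theorem 3 of Xu et al. (2015) treats two classes, and its bound is linear in the estimation errors. Part (ii) is quadratic in them and allows distant pairs of classes to be arbitrarily far apart. Quadratic dependence appears for other rules in Cai & Zhang (2019).

## 4. Implementation and tuning parameter selection

The residuals are equivalent to $n-K$ independent $N_p(0,\Sigma^*)$ vectors. Under Condition 1, the following estimators satisfy Condition 3.

If $p=o(n)$, the inverse pooled sample covariance has operator norm error $O_{\rm p}\{(p/n)^{1/2}\}$. This covers the whole range of Xu et al. (2015) with $p\to\infty$.

If $p$ is at least of order $n$, each row of $\Omega^*$ has at most $d$ nonzero entries and $d^2\log p=o(n)$, the thresholded estimator of Ren et al. (2015) has operator norm error $O_{\rm p}\{d(\log p/n)^{1/2}\}$.

The constants $\varepsilon$ and $t$ do not depend on the means. Steps 1–3 search over exponentially many patterns, so the rule establishes what is statistically possible. We do not know whether (1) can be attained in polynomial time for every covariance satisfying Condition 1.

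## 5. Examples

*Example* 1. Let $n_k=n/K$, $\Sigma^*_{ij}=\phi^{|i-j|}$ with $0\le\phi<1$, and $s=\lfloor p^\vartheta\rfloor$ with $0<\vartheta\le1$. If $w_1=w_p=0$, then
$$(1-\phi^2)w^{\rm T}\Omega^*w=(1-\phi)^2\sum_i w_i^2+\phi\sum_i(w_i-w_{i+1})^2.$$
The minimizers defining $\tau_j$ have connected supports of bounded size, as shown in §A·3. Hence $\tau_j^2=(1-\phi^2)/(1+\phi^2)$ for all but a bounded number of $j$. Also $\sigma_j(T)\le1$, with limit 1 in the middle half of a long interval $T$. Therefore
$$\alpha(s,\Omega^*)^2\sim\frac{2K\log p}{n}\max\Big\{\frac K{K-1}\,\frac{1-\phi^2}{1+\phi^2}(1+\vartheta^{1/2})^2,\ 8\vartheta\Big\}.$$
For $K=2$ and $\phi=0$ this is the classical boundary. Correlation lowers the threshold until the second term takes over, after which it gives no further gain. For $K\ge3$, the second regime occurs even with independent variables.

*Example* 2. If $s\max_{i\ne j}|\Omega^*_{ij}|\to0$, then $\tau_j^2$ and $\sigma_j(T)^2$ are both asymptotic to $1/\Omega^*_{jj}$, uniformly over $|T|\le s$. The threshold is then that of independent variables with these conditional variances, which may be much smaller than the marginal ones.

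## Appendix

Constants $c,C>0$ may change between occurrences and depend only on $K$ and Conditions 1 and 2, unless stated otherwise.

### A·1. A counting lemma

The next lemma shows that there are few sets on which many weak interactions can add up. It combines Maurey's sampling argument (Pisier, 1981) with the idea of enclosing sets in a few small containers (Kleitman & Winston, 1982).

**Lemma 1.** *For each $\eta\in(0,1)$ there is a $\delta\in(0,\eta^2]$ with the following property. Let $A$ have at most $Kp$ rows and columns, entries at most $\delta$ in modulus, and $\|A\|\le B$. Let $\mathcal D_m$ be the family of sets $D$ of at most $m$ rows for which some $x$, with at most $m$ nonzero entries and $|x|^2\le m$, satisfies $|(Ax)_i|\ge\eta$ for all $i\in D$. If $p\ge p_0(\eta,B,K)$, then $\log|\mathcal D_m|\le\eta m\log p$ for all $m\ge1$.*

*Proof.* Choose $q\le1/300$ so small that $h=\lceil100\log(1/q)\rceil$ satisfies $(2h+1)q\le\eta/3$, and put $\delta=q\eta$. Any $x$ in the statement has $\sum_j|x_j|\le m$. If $m<1/q$, then $|(Ax)_i|<\eta$ for every $i$, so $\mathcal D_m$ contains only the empty set. Otherwise let $k=\lceil qm\rceil\le2qm$.

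Fix $D$ and a corresponding $x$. Let $X$ be a sum of $k$ independent vectors. Each equals $\mathrm{sign}(x_j)$ times the $j$th unit vector with probability $|x_j|/m$, and is zero with the remaining probability. Then $E|X|^2\le k+k^2/m\le3qm$.

For $i\in D$, the variable $Y=(AX)_i$ has mean $u$ with $|u|\ge\delta$, and its summands are bounded by $\delta$. Writing $v=\mathrm{var}(Y)$, we obtain
$$EY^4\le8u^4+8(3v^2+4\delta^2v)\le24(EY^2)^2.$$
The Paley–Zygmund inequality gives $\mathrm{pr}(|Y|\ge\delta/2)\ge1/50$.

Define the container of $X$ to be $\{i:|(AX)_i|\ge\delta/2\}$ if $|X|^2\le m$, and to be empty otherwise. It has at most $4B^2m/\delta^2$ elements, and contains each $i\in D$ with probability at least $1/50-3q\ge1/100$. Hence some realization of $h$ independent containers covers all but $qm$ elements of $D$.

Thus $D$ is specified by $h$ values of $X$, a subset of the union of their containers, and at most $qm$ further rows. Consequently
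$$\log|\mathcal D_m|\le(2h+1)qm\log(2Kp+1)+4hB^2m/\delta^2,$$
which is at most $\eta m\log p$ for large $p$. ∎

### A·2. Proof of Theorem 1

The residuals are independent of $\tilde\theta$, and their law does not involve $\mu^*$. We may therefore condition on $\hat\Omega$ and assume $\|\hat\Omega-\Omega^*\|=o(1)$. Write $\Omega$ for both $\hat\Omega$ and $\hat\Omega\otimes I_{K-1}$, and $\alpha(s)$ for $\alpha(s,\hat\Omega)$. Let $\theta$, $S$ and $M$ be the true contrasts, active set and subspace, and let $s=|S|$.

The function (1) is decreasing in the positive-definite order and homogeneous of degree $-1/2$. Hence $\theta$ is a candidate for large $n$. It suffices to show that it is retained and beats every retained candidate with another pattern.

Put $\eta=t^{-4}$ and take $\delta$ from Lemma 1. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on $t$, but $c$ and $C$ do not. High probability means probability tending to one uniformly in $\mu^*$.

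The noise $e=\tilde\theta-\theta$ is centred Gaussian, with $\mathrm{var}\langle v,e\rangle\le\{1+o(1)\}\|v\|^2/L$. For a fixed subspace $\mathcal V$ of dimension $d$, Gaussian concentration gives
$$\mathrm{pr}\big[\|P_{\mathcal V}e\|>\{1+o(1)\}(d^{1/2}+x)L^{-1/2}\big]\le\exp(-x^2/2).\tag{A1}$$
Suppose that $O(1)$ fixed subspaces of dimension $O(1)$ are assigned to each integer $i\le p$. Taking $x=z_i+L^{1/2}/(2t)$ and summing over $i$ shows that, with high probability,
$$\|P_{\mathcal V}e\|\le\zeta_i+1/t\quad\text{for all }i\text{ and all }\mathcal V\text{ assigned to }i.\tag{A2}$$

*Part* 1: *the truth is retained.* Let $D$ be a detached component of $S$, and let $j\in D$ attain $r(D)$. The sum of $n_kn_l$ over pairs separated at $j$ is at least $n_1(n-n_1)$. By (1) and (2),
$$\|\theta_D\|\ge\frac{(1+\varepsilon)\alpha(s)}{\nu_1\tau_jL^{1/2}}\ge\zeta_{r(D)}+\zeta_{r(D)\wedge s}+c\varepsilon.$$
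Put $u=\theta_D/\|\theta_D\|$. Since $D$ is detached, the functional $v\mapsto\langle u,v_D\rangle=\langle u,v\rangle-\langle u,v_{S\setminus D}\rangle$ has norm at most $1+C/t$ on $M$. Thus
$$\|(P_M\tilde\theta)_D\|\ge\|\theta_D\|+\langle u',e\rangle$$
for a fixed $u'\in M$ with $\|u'\|\le1+C/t$.

Order the detached components by $r(D)$. The $i$th has $i\le r(D)\wedge s$. By (A2), the right-hand side is at least $\zeta_{r(D)}+c\varepsilon-C/t$ for all $D$, with high probability. This implies (3) for large $t$.

*Part* 2: *coordinates and a graph.* Let $\Pi$ be the Euclidean projection onto $M$, which is block diagonal, and define
$$F=(\Pi\Omega+I-\Pi)^{-1},\qquad\Gamma=F^{\rm T}\Omega F,\qquad\xi=F^{\rm T}\Omega e.$$
The identity
$$\{\Pi\Omega v+(I-\Pi)v\}^{\rm T}\{\Pi v+(I-\Pi)\Omega v\}=\|v\|^2$$
shows that $F$ exists and that $\|F\|,\|F^{-1}\|\le C$. We have $\langle Fa,e\rangle=a^{\rm T}\xi$. The definition also gives three facts:

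- $(F^{-1}v)_j=0$ if and only if $v_j\in M_j$ and $(\Omega v)_j$ is Euclidean-orthogonal to $M_j$;
- $(Fa)_j=a_j$ for $j\notin S$;
- $Fa=(I-P_M)a$ if $a$ vanishes on $S$.

Consider the four matrices $F$, $\Omega F$, $\Gamma$ and $U=(\Omega_{ij}^2)$, the last being $p\times p$. All have operator norm at most $C$. Form a graph $G$ on the variables by joining $i\ne j$ if, in one of these matrices, block $(i,j)$ or $(j,i)$ has an entry exceeding $\delta$ in modulus. Its degrees are at most $C/\delta^2$. Since $\delta\le\eta^2$, it contains all edges used in Step 2 of the rule.

For each of the four matrices $A$, obtain $A^\circ$ by deleting the diagonal blocks and the blocks on edges of $G$. Its entries are at most $\delta$ in modulus and its norm is $O(1)$, so Lemma 1 applies to it.

For a set $J$ of variables, call a connected component $H$ of $G$ restricted to $J$ small if $|H|\le t$, and large otherwise. For $x$ supported on $J$, say that a small $H$ is disturbed by $(A,x)$ if an entry of $(A^\circ x)_H$ has modulus at least $\eta$. No edge joins $H$ to $J\setminus H$, so an undisturbed small component satisfies
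$$|(Ax_{J\setminus H})_H|\le(K|H|)^{1/2}\eta+Kt\delta|x_H|.\tag{A3}$$

Finally, define
$$\mathcal A=S\cup\Big\{j:\sum_{i\in S}\Omega_{ij}^2>\eta^2\Big\},\qquad\bar\sigma_j=\max_{H\ni j,\ |H|\le t}\sigma_j(S\cup H).$$
Then $|\mathcal A|\le Cs/\eta^2$. For $j\in\mathcal A$, let $r'(j)$ be the rank of $\bar\sigma_j$ within $\mathcal A$, in decreasing order.

*Part* 3: *bounds on the noise.* Let $\chi_H$ be the norm of the projection of $e$ onto $\{Fx:x=x_H\}$. With high probability, the following hold simultaneously for all nonempty $J$, with $m=|J|$.

(E1) We have $|\xi_J|^2\le Cm$.

(E2) The sum of $|\xi_H|^2$ over large components of $J$ is at most $Cm/t$.

(E3) For each of the four matrices $A$ and every $x$ supported on $J$ with $|x|^2\le C_0m$, the sum of $|\xi_H|^2$ over components disturbed by $(A,x)$ is at most $C\eta m$.

(E4) Every connected set $H$ with $|H|\le t$ has $\chi_H\le\zeta_{r(H)}+1/t$, and $\chi_H\le\zeta_{r'(j)}+1/t$ for all $j\in H\cap\mathcal A$. In particular, $\chi_H\le2$ and $|\xi_H|\le C$.

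(E5) The sum of $|\xi_j|^2$ over variables within distance $t$ of $\mathcal A$ in $G$ is at most $s/t^2$.

Here $C_0\ge K$ is an integer large enough for the vectors $a$, $b$ and $w$ below. Their norms will be bounded using (E1) alone, so $C_0$ does not depend on $t$.

To prove these claims, fix $\beta>0$ and consider, for each $m$, a fixed family of at most $\exp(\beta mL)$ sets of size at most $m$. By (A1) with $x^2=4\beta mL$, with high probability all their members $D$ satisfy $|\xi_D|^2\le C\beta m$, for all $m$. Taking all sets and $\beta=2$ gives (E1).

There are $\exp\{O(k)\}$ connected sets of size $k$ through a given vertex. A union of large components has at most $m/t$ components, so there are at most $\exp\{mL/t+O(m)\}$ such unions. This gives (E2).

For (E3), choose in each disturbed component one row that witnesses the disturbance. These rows form a member of $\mathcal D_{C_0m}$. The union of the disturbed components is a subset of their $t$-neighbourhood, which has $O(m)$ vertices. By Lemma 1 there are at most $\exp\{C_0\eta mL+O(m)\}$ such unions, over all $J$ and $x$.

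Claim (E4) follows from (A2). Claim (E5) follows from Markov's inequality, because the sum has expectation $O(s/L)$. The rest of the proof is deterministic.

*Part* 4: *an unbeaten rival.* Suppose that $\theta$ fails to beat a retained $\theta'$ with a different pattern, active set $S'$ and subspace $M'$. Take $J$ and $N$ as in (4), and put $m=|J|$ and $V=(I-P_N)(\theta'-\theta)$. Then
$$\langle V,e\rangle\ge\|V\|^2/2.\tag{A4}$$
By Part 2, $V=Fa$ with $a$ supported on $J$.

At each $j\in J$, some pair of classes is fused in one candidate and separated in the other. If both gaps are at least $\gamma$, it follows that
$$|V_j|=|\theta'_j-\theta_j|\ge\gamma/(\nu_2L^{1/2}).\tag{A5}$$
We may always take $\gamma=\alpha(1)$. Together with (A4) and (E1), this yields
$$cm\le\|V\|^2\le Cm,\qquad|a|^2\le C_0m.$$

The difference of the two fits, $v=(P_{M'}-P_M)\tilde\theta$, is also orthogonal to $N$ and equals $Fb$ with $b$ supported on $J$. Write
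$$v=(P_{M'}-I)\theta+(P_{M'}-P_N)e-(P_M-P_N)e.$$
The first term has norm at most $\|V\|$, since $\theta+V\in M'$. The others are projections of $e$ onto subspaces of $\{Fx:x=x_J\}$, so their norms are at most $C|\xi_J|$. Hence $|b|^2\le C_0m$.

Call a component $H$ of $J$ good if it is small, satisfies $|a_H|,|b_H|\le t$, and is undisturbed by $(F,a)$, $(\Omega F,b)$ and $(U,1_J)$. At most $Cm/t^2$ components violate the two norm bounds. By (E2)–(E4), the components that are not good have total squared noise at most $Cm/t$. The Cauchy–Schwarz inequality and (A4) now give
$$\sum_{H\text{ good}}a_H^{\rm T}\xi\ \ge\ \|V\|^2/2-Cmt^{-1/2}.\tag{A6}$$

*Part* 5: *every good component meets $\mathcal A$.* Suppose that a good $H$ does not. Then $H\subset S'\setminus S$ and $b_H=(P_{M'}\tilde\theta)_H$. Let $D$ be a component of $S'$, in the graph of Step 2 of the rule, that meets $H$.

In that graph a neighbour of $j\in H$ cannot belong to $S$, because $j\notin\mathcal A$. It therefore belongs to $J$, and hence to $H$. Thus $D\subset H$. Treating the variables in $S$, $J\setminus H$ and $H\setminus D$ in turn, we find
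$$\|\Omega_{D,S'\setminus D}\|_{\rm F}^2\le t(\eta^2+\eta+t\eta^2)\le t^{-2}.$$
So $D$ is detached.

The vector $b_D\in M'$ is orthogonal to $(I-P_{M'})\tilde\theta=(I-P_M)e-v$. Since $Fb_D=(I-P_M)b_D$,
$$\langle b_D,v\rangle=\langle Fb_D,e\rangle\le\chi_D\|b_D\|.$$
On the other hand,
$$v=b_D+b_{H\setminus D}-P_Mb_H+Fb_{J\setminus H}.$$
The inner products of $b_D$ with the last three terms are each at most $Ct^{-2}\|b_D\|$ in modulus. This follows from $|b_H|\le t$ and, respectively, $\|\Omega_{D,H\setminus D}\|\le t\eta$, $\|\Omega_{S,H}\|\le t^{1/2}\eta$ and (A3).

By (E4), therefore, $\|b_D\|\le\zeta_{r(D)}+C/t$. For large $t$ this contradicts (3) for $\theta'$.

*Part* 6: *signal exceeds twice the noise on each good component.* Let $s_0=\lceil(1-1/t)s\rceil$. If $|S'|<s_0$, then $m>s/t$. Part 5 and (E5) then bound the left side of (A6) by $Cmt^{-1/2}$, which is impossible for large $t$. If $s=0$, there are no good components and (A6) again fails. We may thus assume $|S'|\ge s_0\ge1$, so that (A5) holds with $\gamma=(1+\varepsilon)\alpha(s_0)$.

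We claim that, for large $n$,
$$\frac{\alpha(s_0)}{\nu_2L^{1/2}}\ge2\bar\sigma_j\zeta_{r'(j)}-Ct^{-1/2}\qquad(j\in\mathcal A).\tag{A7}$$
This is immediate if $\zeta_{r'(j)}\le1/t$. Otherwise take the first $k=\min\{r'(j),\lfloor s/t^2\rfloor\}$ variables in the ranking $r'$. Since $r'(j)\le Cs/\eta^2$, we have $\log k=\log r'(j)-O(1)$. Adjoin to $S$ the sets attaining their $\bar\sigma_i$. The resulting set $T$ has $|T|\le s+s/t$, and $\sigma_i(T)\ge\bar\sigma_j$ for each of the $k$ variables.

Choose $T'\subset T$ uniformly among sets of size $s_0$. Each element is omitted with probability at most $2/t$. By Markov's inequality, with probability at least $1/2$, the minimizer defining $\sigma_i(T)$ has squared Euclidean norm at most $C/t<1$ outside $T'$. In that case $i\in T'$ and $\sigma_i(T')\ge\bar\sigma_j-Ct^{-1/2}$. Some $T'$ has this property for at least $k/2$ of the variables, and the second term of (1) gives (A7).

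Now let $H$ be good and choose $j\in H\cap\mathcal A$. The vector $Fa_H$ is supported on $S\cup H$, and (A3) gives $|(Fa_H)_j-V_j|\le C/t$. By (A5), (A7) and (E4), for large $t$,
$$\|Fa_H\|\ge\frac{|(Fa_H)_j|}{\bar\sigma_j}\ge2\zeta_{r'(j)}+c\varepsilon-Ct^{-1/2}\ge(2+c\varepsilon)\chi_H.\tag{A8}$$

*Part* 7: *combining the components.* For good $H$, let
$$g_H=\frac{\max(a_H^{\rm T}\xi,0)}{\|Fa_H\|}\le\chi_H,\qquad w_H=\frac{g_Ha_H}{\|Fa_H\|},$$
and let $w$ vanish elsewhere. Then $|w_H|\le C|\xi_H|$, so $|w|^2\le C_0m$. By (A6), the sum $\Xi=\sum_Hg_H\|Fa_H\|$ is at least $\|V\|^2/2-Cmt^{-1/2}$.

For $x=a$ or $x=w$, we claim that
$$\Big|\sum_Hw_H^{\rm T}\Gamma x_{J\setminus H}\Big|\le Cm/t.\tag{A9}$$
By (A3), the components undisturbed by $(\Gamma,x)$ contribute at most $C(\eta+t\delta)m$. On the disturbed components, $\sum|w_H|^2\le C\eta m$ by (E3). Removing from $\Gamma_{JJ}$ the diagonal blocks indexed by the components leaves a matrix of norm at most $2\|\Gamma\|$. Those components therefore contribute at most $C\eta^{1/2}m$, proving (A9).

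From (A8) and (A9),
$$\langle Fw,V\rangle\ge\Xi-Cm/t,\qquad\|Fw\|^2\le\sum_Hg_H^2+Cm/t\le\frac{\Xi}{2+c\varepsilon}+Cm/t.$$
Hence
$$0\le\|V-2Fw\|^2\le\|V\|^2-(2+c\varepsilon)\Xi+Cm/t\le(-c\varepsilon+Ct^{-1/2})m.$$
This is false for large $t$, so no unbeaten rival exists. ∎

### A·3. Proof of Theorem 2

Use $\Omega=\Omega^*$ in the inner product, and put $\gamma=(1-\varepsilon)\alpha(s,\Omega)$. We may centre all mean configurations so that $\sum_kn_k\mu_k=0$; then $\tilde\theta$ is sufficient. Let $m$ be an index attaining the maximum in (1). Since $\alpha(s,\Omega)\ge c(L/n)^{1/2}$, we have $\zeta_m\ge c$.

Fix a small $\eta>0$. We construct $\theta^0,v^1,\ldots,v^q$, with $c(\eta)m\le q\le m$, and an integer $1\le h\le q/2$, with three properties.

(P1) The contrasts $\theta^0+\sum_{i\in I}v^i$, for $|I|=h$, have distinct patterns, at most $s$ active variables and gaps at least $\gamma$.

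(P2) The $v^i$ have a common norm $d$, and $|\langle v^i,v^j\rangle|\le C\eta d^2$ for $i\ne j$.

(P3) We have $d\le(1-\varepsilon)(1+C\eta)(\zeta_{q-h}+\zeta_h)+o(1)$.

These properties suffice. Give $I$ the uniform prior, so that the Bayes rule maximizes the likelihood. Put $Z_i=\langle v^i,e\rangle/d$. Exchanging $i\in I$ for $j\notin I$ increases the likelihood if $Z_j-Z_i>(1+C\eta)d$.

By (P2), $E(Z_i-Z_j)^2\ge2(1-C\eta)/L$. The expected maximum of $k$ independent standard normal variables is $z_k-O(1)$, uniformly in $k$. The Sudakov–Fernique inequality and Gaussian concentration therefore give, uniformly in $I$,
$$\max_{j\notin I}Z_j-\min_{i\in I}Z_i\ge(1-C\eta)(\zeta_{q-h}+\zeta_h)-o_{\rm p}(1).$$
For small $\eta$, (P3) shows that an improving exchange exists with probability tending to one. The Bayes probability of recovery thus tends to zero.

*The first term of* (1) *is the maximum.* For each of the $m$ variables with the largest $\tau_j$, take a minimizer $w^j$ in its definition. Then $|w^j|^2\le\kappa_2\Omega_{jj}\le\kappa_2/\kappa_1$, which also bounds the size of its support.

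For small $\eta$, that support is connected in the graph with edges $|\Omega_{il}|>\eta$. Otherwise, deleting a component not containing $j$ would reduce the quadratic form by at least $\kappa_2^{-1}-C\eta>0$. This graph has degrees at most $C/\eta^2$. Greedy selection therefore gives $q\ge c(\eta)m$ vectors with disjoint, mutually nonadjacent supports.

Multiply each by a factor of at least one so that its quadratic form is $\tau_{(m)}^{-2}$. Let $v^j$ be the contrasts of the configuration $\mu_1=\gamma w^j$, $\mu_2=\cdots=\mu_K=0$. Take $\theta^0=0$ and $h=\min(\lfloor q/2\rfloor,\lfloor s\kappa_1/\kappa_2\rfloor)$. Properties (P1) and (P2) follow. Since $d=(1-\varepsilon)(\zeta_m+\zeta_{m\wedge s})$, so does (P3).

*The second term of* (1) *is the maximum.* Let $T$ attain it, and put $W=(\Omega_{TT})^{-1}$. Among the $m$ variables with the largest $\sigma_j(T)$, there is a set $Q$ of size $q\ge c\eta^2m$ such that
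$$\sum_{i\in Q\setminus\{j\}}W_{ij}^2\le\eta^2\qquad(j\in Q).$$
To obtain it, keep each variable independently with probability $c\eta^2$, and delete those that violate this inequality. Since $\|W\|\le C$, a kept variable survives with probability at least $1/2$.

The $j$th column of $W$, divided by $W_{jj}$, is the minimizer defining $\sigma_j(T)$. Set its entries on $Q\setminus\{j\}$ to zero, which moves it by at most $C\eta$. Then scale it up to a vector $w^j$ with quadratic form $(1+C\eta)^2\sigma_{(m)}(T)^{-2}$. We have $w^j_j\ge1$ and $|(w^i)^{\rm T}\Omega w^j|\le C\eta$ for $i\ne j$.

Let $v^j$ be the contrasts of
$$\mu_1=\frac{n_2\gamma}{n_1+n_2}w^j,\qquad\mu_2=-\frac{n_1\gamma}{n_1+n_2}w^j,\qquad\mu_k=0\quad(k>2).$$
Choose $\theta^0$ to vanish outside $T$ and to fuse classes 1 and 2 on $Q$. Make all its other pairwise differences on $T$ so large that they remain at least $\gamma$ after any subset of the $v^j$ is added. Classes 1 and 2 are then separated at $j\in Q$ exactly when $j\in I$. With $h=\lfloor q/2\rfloor$ and $d=2(1-\varepsilon)(1+C\eta)\zeta_m$, all three properties hold. ∎

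### A·4. Proof of Theorem 3

By Theorem 1, we may pool according to the true pattern. Then $\hat\mu_k=\mu_k^*+\bar e+u_k$, where $\bar e\sim N_p(0,\Sigma^*/n)$ is the overall noise mean. The vector $u_k$ vanishes at inactive variables, and $E|u_k|^2\le Cs/n$. This proves (i). Also, $\bar e$ is independent of $(\hat\Omega,u_1,\ldots,u_K)$.

For (ii), constants may also depend on the lower bound for $\Delta_n$. Put $c_n^2=\rho_n+s/n$. Fix two classes with densities $f_k,f_l$ and Mahalanobis distance $\Delta$. Let $W=\log\{\omega_k^*f_k/(\omega_l^*f_l)\}$, and let $\hat W$ be its estimate. The gradient of the affine function $\hat W-W$, and its value at the midpoint of the two means, are both $O_{\rm p}(\Delta c_n)$.

Let $E_0$ refer to a Gaussian observation centred at that midpoint with covariance $\Sigma^*$, the training data being fixed. Under this law,
$$\hat W=(1+a)W+Z,$$
where $Z$ is Gaussian and independent of $W$, $a=O_{\rm p}(c_n)$ and $E_0Z^2=O_{\rm p}(\Delta^2c_n^2)$. If $|a|\le1/2$, then $W\hat W\le0$ implies $|W|\le2|Z|$. The density of $W$ is at most $1/\Delta$, so
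$$\begin{aligned}\int_{W\hat W\le0}|\omega_k^*f_k-\omega_l^*f_l|&\le\exp(-\Delta^2/8)\,E_0\{\sinh(|W|/2)1(|W|\le2|Z|)\}\\&\le C\Delta^{-1}\exp(-\Delta^2/8)\{\exp(E_0Z^2/2)-1\}.\end{aligned}$$

For a large fixed $B$, we have $E_0Z^2\le2B\Delta^2c_n^2$ for all pairs with probability arbitrarily close to one. The last bound is then at most $CBc_n^2\Delta\exp\{-(1/8-Bc_n^2)\Delta^2\}$. Since $\Delta\ge\Delta_n\ge c$ and $\Delta_nc_n\to0$, this is eventually at most $CBc_n^2\Delta_n\exp(-\Delta_n^2/8)$.

The excess $R_n-R_{\rm OPT}$ is at most the sum of these integrals over pairs. For the closest pair,
$$R_{\rm OPT}\ge\int\min(\omega_k^*f_k,\omega_l^*f_l)\ge c\Delta_n^{-1}\exp(-\Delta_n^2/8).$$
Division gives (ii). ∎
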